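# SECOND ORDER CONDITIONS FOR CONTROL PROBLEMS WITH MEASURE FUNCTIONALS: NO-GAP THEOREMS AND THE CRITICAL DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semilinear elliptic boundary control and parabolic distributed control with bounds on the control and finitely many functional constraints. The control may enter nonlinearly, and the functionals integrate the state against signed measures that may charge the control region. We assume a constraint qualification, a condition on the coupling of state and control, and a nondegeneracy condition on the multipliers. If the measure terms are affine and the space dimension is $N\le4$, quadratic growth is equivalent to quadratic growth of the Hamiltonian together with positivity of the second variation on the critical cone. For every $N\ge5$ this is false, and first and second derivatives no longer determine whether quadratic growth holds. When the measures do not cancel, as for distinct point constraints with nonzero multipliers, the equivalence holds in every dimension. For Tikhonov problems with additive control, we also find the exact condition at point constraints with zero multiplier, provided the control is inactive or strongly active there.

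**Key words.** Second order optimality conditions, strong local solutions, point constraints, measure data, critical dimension

**AMS subject classifications.** 49K20, 35J61, 35K58, 90C48

## 1. Introduction

Let $X$ be a finite nonatomic measure space, and let $u_a<u_b$ belong to $L^\infty(X)$. We consider

$$
\text{(P)}\quad\begin{cases}\text{Minimize } J(u),\\ u_a\le u\le u_b\ \text{ a.e. in } X,\\ G_j(u)=0,\quad 1\le j\le m_1,\\ G_j(u)\le0,\quad m_1<j\le m.\end{cases}
$$

Casas and Tröltzsch [7] obtained a necessary second order condition on the critical cone $C^0_{\bar u}$, and a sufficient one on a larger cone $C^\tau_{\bar u}$. They require derivatives that are continuous for the $L^2$ norm. This is restrictive when the functionals contain point values or other measures, because the adjoint state is then unbounded.

For an elliptic boundary condition $\partial_\nu y+b(x,y,u)=0$ in dimension $N$, they are led to assume $b_{uu}=0$. For $N>2$ they also need $b_{yu}=0$ and measures supported away from the boundary. For $N>3$ they can treat only linear equations. Their parabolic example needs $N=1$. We ask which restrictions belong to the problem and which to the method.

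Our answers assume the regularity condition of [7] and a condition (B1), which holds for instance if $b_{yu}=0$ or $|b_u|\ge c>0$. For items 1 and 3, suppose that the measures have disjoint supports in the control region and that those meeting it have nonzero multipliers.

1. For $N\le4$ and affine measure terms, with arbitrary signed measures, quadratic growth is characterized by a pointwise condition on the Hamiltonian and positivity on the critical cone itself (Theorem 4.1, Corollary 4.2).
2. For every $N\ge5$ this fails, for both equations. Within this class, no condition on first and second derivatives can characterize quadratic growth (Theorem 4.3).
3. If the linearized measure terms locally have a strict sign, as point constraints do, the characterization holds for all $N$.
4. A point constraint with zero multiplier behaves differently. For Tikhonov problems with additive control that is inactive or strongly active at the point, we compute its contribution. In the elliptic case $N=3$ and the parabolic case $N=2$, an explicit logarithmic coefficient appears (Theorem 4.4).

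No-gap conditions are known for integral constraints [5], for finitely many point constraints in distributed elliptic control with $N\le3$ [3], and for problems that are twice differentiable in $L^2$ [15]. In these works the linearized constraints are continuous on $L^2$. For constraints imposed at every point, sufficient conditions are given in [4] in low dimensions, and in [6] for parabolic problems with $N\le3$. Bayen, Bonnans and Silva [2] characterized strong quadratic growth for bounded adjoint states, and our condition has the same form as theirs.

The method is to measure increments by the integrated excess of the Hamiltonian. Where the adjoint state is large, this excess controls the perturbation of the equation in $L^2$ weighted by the adjoint state. Everything then depends on compactness of the Green operator in that weighted space. For $N=4$ the Green function is exactly a Hardy weight, and the proof must exclude concentration at the atoms of the measure. Problem-dependent measures of increments are classical in the control of ordinary differential equations; see [12]. The functional (2.4) below is a variant of the directional curvature of [8].

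Sections 2 and 3 deal with (P). Section 4 states the results for control problems, and Sections 5 and 6 prove them.

## 2. Necessary optimality conditions

We write $|A|$ for the measure of $A$ and $\|\cdot\|$ for the norm of $L^2(X)$. Unlabelled integrals are over $X$. Put $U(x)=[u_a(x),u_b(x)]$, and let $\mathcal U$ be the set of controls satisfying these bounds.

Fix a feasible $\bar u$. Let $I_0=\{j\ge1:G_j(\bar u)=0\}$ and $G=(G_j)_{j\in I_0}$. Fix multipliers with $\bar\lambda_j\ge0$ for $j>m_1$ and $\bar\lambda_j=0$ for $j\notin I_0$. Set $L=J+\sum_{j=1}^m\bar\lambda_jG_j$ and

$$
\mathcal K=\{\xi\in\mathbb R^{I_0}:\ \xi_j=0\text{ if } j\le m_1\text{ or }\bar\lambda_j>0,\ \ \xi_j\le0\text{ otherwise}\}.
$$

**(A1)** The $G_j$ are continuous on $\mathcal U$ for the $L^2$ norm. There are $g_j,\omega_1\in L^1(X)$ such that $|G_j(u)-G_j(\bar u)|\le\int\omega_1|u-\bar u|$ on $\mathcal U$, and

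$$
\Big|G_j(u')-G_j(u)-\int g_j(u'-u)\Big|\le o(1)\|u'-u\|_\infty
$$

as $u,u'\in\mathcal U$ tend to $\bar u$ in $L^2(X)$.

The regularity assumption is that of [7]:

$$
\begin{gathered}\exists\,\varepsilon_0>0\text{ and }\zeta_j\in L^\infty(X),\text{ vanishing outside }\{u_a+\varepsilon_0\le\bar u\le u_b-\varepsilon_0\},\\ \text{such that }\int g_l\zeta_j=\delta_{lj}\quad(j,l\in I_0).\end{gathered}\tag{2.1}
$$

Let $E(x,v)$ be measurable in $x$ and of class $C^2$ in $v\in U(x)$. In the applications it is the excess of the Hamiltonian. We write $E(u)=E(\cdot,u(\cdot))$, $d=E_v(\bar u)$ and $e=E_{vv}(\bar u)$, and we suppose

$$
E(\bar u)=0,\qquad |E_v|+|E_{vv}|\le\omega_1,\qquad d(x)(v-\bar u(x))\ge0\quad\forall v\in U(x).\tag{2.2}
$$

Put $X_*=\{d=0\}$ and

$$
\mathcal T=\{h\in L^2(X):\ h=0\text{ off }X_*,\ \ h\ge0\text{ where }\bar u=u_a,\ \ h\le0\text{ where }\bar u=u_b\}.
$$

A *variation in the direction $h$* is a sequence $u_i=\bar u+h_i\in\mathcal U$, together with positive numbers $t_i\to0$, such that

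$$
\int\big(|E(u_i)|+h_i^2\big)=O(t_i^2),\qquad h_i/t_i\rightharpoonup h\ \text{ in }L^2(X).\tag{2.3}
$$

Its direction lies in $\mathcal T$. Indeed, the sign conditions pass to the limit. On $\{\omega_1\le M\}$ we have $0\le dh_i\le|E(u_i)|+Mh_i^2$, so $dh=0$ there for every $M$.

**(A2)** There are a function $E$ satisfying (2.2) and a continuous quadratic form $q$ on $L^2(X_*)$ such that every variation in a direction $h$ satisfies

$$
L(u_i)-L(\bar u)=\int E(u_i)+\tfrac12t_i^2q(h)+o(t_i^2).
$$

We call a variation *almost feasible* if $\operatorname{dist}(G(u_i)/t_i,\mathcal K)\to0$. With $\inf\emptyset=+\infty$, define

$$
\mathcal E(h)=\inf\Big\{\liminf_i\frac2{t_i^2}\int E(u_i):\ (u_i,t_i)\text{ almost feasible, in the direction }h\Big\}.\tag{2.4}
$$

We shall relate quadratic growth,

$$
\exists\,\delta,\varepsilon>0:\quad J(u)\ge J(\bar u)+\delta\|u-\bar u\|^2\quad\text{for all feasible }u\text{ with }\|u-\bar u\|<\varepsilon,\tag{2.5}
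$$

to the pointwise condition

$$
\exists\,\delta_0>0:\quad E(x,v)\ge\delta_0(v-\bar u(x))^2\quad\text{for a.e. }x\text{ and all }v\in U(x).\tag{W}
$$

**THEOREM 2.1.** *Assume* (A1), (A2), (2.1) *and* (2.5). *Then* (W) *holds with $\delta_0=\delta$, and $\mathcal E(h)+q(h)\ge2\delta\|h\|^2$ for all $h\in\mathcal T$.*

Both assertions come from one lemma.

**LEMMA 2.2.** *Under these assumptions, every almost feasible variation in a direction $h$ satisfies*

$$
\liminf_i\,t_i^{-2}\int\big(E(u_i)-\delta h_i^2\big)+\tfrac12q(h)\ge0.
$$

*Proof.* The matrix $\big(\int_{\{\omega_1\le M\}}g_l\zeta_j\big)$ is invertible for large $M$. We may therefore assume in (2.1) that the $\zeta_j$ vanish where $\omega_1>M$. For $\vartheta\in\mathbb R^{I_0}$ with $|\vartheta|\le1$, put

$$
u_i^\vartheta=u_i+t_i\,\chi_{\{|h_i|\le\varepsilon_0/2\}}\sum_j\vartheta_j\zeta_j .
$$

These controls belong to $\mathcal U$ for large $i$. Let $\xi_i$ be the point of $\mathcal K$ nearest to $G(u_i)/t_i$. Since $|\{|h_i|>\varepsilon_0/2\}|\to0$, (A1) gives

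$$
G(u_i^\vartheta)/t_i-\xi_i=\vartheta+o(1)
$$

uniformly in $\vartheta$. By Brouwer's theorem there are $\vartheta_i\to0$ such that $\tilde u_i=u_i^{\vartheta_i}$ satisfies $G(\tilde u_i)=t_i\xi_i$. For large $i$ this control is feasible, and $J(\tilde u_i)=L(\tilde u_i)$.

Where some $\zeta_j\neq0$ we have $d=0$ and $|E_{vv}|\le M$. Hence

$$
|E(\tilde u_i)-E(u_i)|+|(\tilde u_i-\bar u)^2-h_i^2|\le C|\vartheta_i|\,t_i(|h_i|+t_i),
$$

and the right side has integral $o(t_i^2)$. Thus $(\tilde u_i,t_i)$ is again a variation in the direction $h$. Applying (2.5) and (A2) to it proves the lemma. □

*Proof of Theorem 2.1.* Suppose that (W) fails with $\delta_0=\delta$. Considering the controls $u_a+r(u_b-u_a)$ with rational $r\in[0,1]$, we find $v\in\mathcal U$, $c>0$ and a set $A$ of positive measure on which

$$
E(v)-\delta(v-\bar u)^2\le-c,\qquad\omega_1\le1/c .
$$

Choose $A_i\subset A$ with $0<t_i^2=|A_i|\to0$. Let $u_i=v$ on $A_i$ and $u_i=\bar u$ elsewhere. This is a variation in the direction $0$, and $G(u_i)=O(t_i^2)$ by (A1). It contradicts Lemma 2.2.

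The second assertion follows from the lemma and the weak lower semicontinuity of the norm. □

## 3. Sufficient optimality conditions

**THEOREM 3.1.** *Assume* (A2), (W), *and $\mathcal E(h)+q(h)>0$ for all $h\in\mathcal T\setminus\{0\}$. Then there are $\delta,\varepsilon>0$ such that*

$$
J(u)\ge J(\bar u)+\delta\int E(u)
$$

*for all feasible $u$ with $\|u-\bar u\|<\varepsilon$. In particular,* (2.5) *holds.*

*Proof.* Otherwise there are feasible $u_i\to\bar u$ in $L^2(X)$ with $J(u_i)-J(\bar u)<t_i^2/i$, where $t_i^2=\int E(u_i)$. By (W) and (2.2), $0<t_i\to0$, and a subsequence is a variation in some direction $h$. Feasibility and (A2) give

$$
J(u_i)-J(\bar u)=t_i^2\big(1+\tfrac12q(h)+o(1)\big)+\sum_{j=1}^m|\bar\lambda_jG_j(u_i)| .
$$

Therefore $2+q(h)\le0$, so $h\ne0$. Moreover $G_j(u_i)=O(t_i^2)$ whenever $\bar\lambda_j\neq0$. The variation is thus almost feasible, and $\mathcal E(h)\le2$. This gives $\mathcal E(h)+q(h)\le0$, a contradiction. □

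It remains to evaluate $\mathcal E$. Note that (W) implies $e\ge2\delta_0$ on $X_*$.

**LEMMA 3.2.** *Assume* (2.2) *and* (W). *Every variation in a direction $h$ satisfies*

$$
\liminf_i2t_i^{-2}\int E(u_i)\ge\int eh^2 .
$$

*Every $h\in\mathcal T$ with $\int eh^2<\infty$ is the direction of a variation for which equality holds.*

*Proof.* Fix $\theta\in(0,1)$. Let $X_s$ be the set of $x\in X_*$ at which $2E(x,v)\ge\theta e(x)(v-\bar u(x))^2$ for all $v\in U(x)$ with $|v-\bar u(x)|\le s$. These sets increase to $X_*$ as $s\downarrow0$. We have

$$
\chi_{X_s\cap\{|h_i|\le s\}}\,h_i/t_i\rightharpoonup\chi_{X_s}h .
$$

Since $E\ge0$, weak lower semicontinuity bounds the lower limit from below by $\theta\int_{X_s}eh^2$. Let $s\downarrow0$ and $\theta\uparrow1$.

For the converse take $t_i\downarrow0$ and $h_i=t_ih\chi_{D_i}$, where $D_i$ is the set on which $\bar u+t_ih\in U(x)$ and $E(\bar u+t_ih)\le t_i^2eh^2$. Then $\chi_{D_i}\to1$ a.e., and dominated convergence applies. □

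The classical critical cone appears under one more assumption.

**(A3)** For $j\in I_0$ we have $g_j\in L^2(X_*)$, and $G_j(u_i)/t_i\to\int g_jh$ for every variation in a direction $h$.

In this case put

$$
C_{\bar u}=\Big\{h\in\mathcal T:\Big(\int g_jh\Big)_{j\in I_0}\in\mathcal K\Big\},\qquad\mathcal Q(h)=\int eh^2+q(h).
$$

The cone $C^0_{\bar u}$ of [7] is $C_{\bar u}\cap L^\infty(X)$. Under (W), $\mathcal Q$ takes values in $(-\infty,+\infty]$.

**COROLLARY 3.3.** *Under* (A1)–(A3) *and* (2.1), *the following are equivalent:*

(a) *the growth condition* (2.5);

(b) (W), *and $\mathcal Q(h)\ge\delta\|h\|^2$ on $C^0_{\bar u}$ for some $\delta>0$;*

(c) (W), *and $\mathcal Q(h)>0$ on $C_{\bar u}\setminus\{0\}$.*

*Proof.* Under (W), Lemma 3.2 and (A3) show that $\mathcal E(h)=\int eh^2$ on $C_{\bar u}$ and $\mathcal E=+\infty$ elsewhere. So Theorem 2.1 gives (a)⇒(b), and Theorem 3.1 gives (c)⇒(a).

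For (b)⇒(c), let $h\in C_{\bar u}$ with $\int eh^2<\infty$. The functions

$$
h\chi_{\{|h|\le l\}}+\sum_j\Big(\int_{\{|h|>l\}}g_jh\Big)\zeta_j
$$

belong to $C^0_{\bar u}$ and converge to $h$ in $L^2(X_*,e\,dx)$. The inequality in (b) passes to the limit. □

## 4. Application to elliptic and parabolic control problems

### 4.1. The two problems

Let $\Omega\subset\mathbb R^N$ be a bounded Lipschitz domain with boundary $\Gamma$, and let $Q=\Omega\times(0,T)$. We consider the state equations of [7]:

$$
\text{(ELL)}\qquad-\Delta y+y=0\ \text{ in }\Omega,\qquad\partial_\nu y+b(x,y,u)=0\ \text{ on }\Gamma\qquad(N\ge2),
$$

$$
\text{(PAR)}\qquad y_t-\Delta y+b(x,t,y,u)=0\ \text{ in }Q,\qquad\partial_\nu y=0,\qquad y(0)=0\qquad(N\ge1).
$$

We treat them together, using a state domain $Z$, a control domain $X$, a metric $\varrho$ and a measure $\sigma$.

- For (ELL), $Z=\bar\Omega$, $X=\Gamma$ with surface measure, $\varrho$ is the Euclidean distance, and $\sigma$ is Lebesgue measure on $\Omega$.
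- For (PAR), $Z=X=\bar Q$ with Lebesgue measure, $\varrho=|x-x'|+|t-t'|^{1/2}$, and $\sigma$ is Lebesgue measure on $\Omega\times\{T\}$.

In both cases $x$ will denote a point of $X$ and $dx$ its measure. With $G_0=J$, the functionals are

$$
G_j(u)=\Phi_j(y_u)+\int f_j(x,y_u,u),\qquad\Phi_j(y)=\int_Z\gamma_j(z,y)\,d\sigma+\int_Z\psi_j(z,y)\,d\mu_j ,
$$

where the $\mu_j$ are finite signed Borel measures on $Z$.

The functions $b,f_j,\gamma_j,\psi_j$ are Borel and of class $C^2$ in $(y,u)$. On bounded sets of $(y,u)$, they and their derivatives up to order two are bounded and uniformly continuous, uniformly in the first variable. We assume $b_y(x,y,v)\ge0$ for $v\in U(x)$. Then each $u\in\mathcal U$ has a unique state $y_u\in C(Z)$, and these states are uniformly bounded [14].

For bounded $\beta\ge0$ and bounded $f$, let $S_\beta f$ solve the state equation with $b$ replaced by $\beta y-f$. Put $K=S_0$. The maximum principle gives

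$$
0\le S_{\beta'}f\le S_\beta f\le Kf\qquad(f\ge0,\ \beta\le\beta').\tag{4.1}
$$

The Neumann heat kernel $p$ of $\Omega$ is continuous on $(0,\infty)\times\bar\Omega^2$, has unit mass, and is bounded for $t\ge1$. On bounded time intervals it satisfies [1, 10]

$$
ct^{-N/2}\exp(-C|x-x'|^2/t)\le p(t,x,x')\le Ct^{-N/2}\exp(-c|x-x'|^2/t).\tag{4.2}
$$

We have $Kf(z)=\int k(z,x)f(x)\,dx$. Here $k=\int_0^\infty\exp(-t)\,p\,dt$ for (ELL), and $k=p(t-t',\cdot,\cdot)\chi_{\{t>t'\}}$ for (PAR). With $B_r(z)=\{x\in X:\varrho(z,x)<r\}$, it follows that

$$
|B_r(z)|\le Cr^n,\qquad0\le k\le C\varrho^{\alpha-n},\tag{4.3}
$$

with the following exponents.

| | $n$ | $\alpha$ | $\kappa=n/\alpha$ |
|---|---|---|---|
| (ELL), $N=2$ | $1$ | $3/4$ | $4/3$ |
| (ELL), $N\ge3$ | $N-1$ | $1$ | $N-1$ |
| (PAR) | $N+2$ | $2$ | $N/2+1$ |

In both problems, $\kappa\le3$ means $N\le4$.

For a finite measure $\nu$ on $Z$, put $K^*\nu=\int_Zk(z,\cdot)\,d\nu(z)\in L^1(X)$. By (4.1) there is a function $S_\beta^*\nu$ with

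$$
\int_ZS_\beta f\,d\nu=\int f\,S^*_\beta\nu,\qquad|S_\beta^*\nu|\le K^*|\nu| .
$$

Let $\bar y=y_{\bar u}$. Derivatives written without arguments are taken at $(\bar y,\bar u)$. Put $S=S_{b_y}$ and $\bar\lambda_0=1$, and define

$$
\nu_j=\gamma_{j,y}\sigma+\psi_{j,y}\mu_j+f_{j,y}\,dx,\qquad\varphi_j=S^*\nu_j,\qquad H_j=f_j-\varphi_jb,
$$

$$
\bar\varphi=\sum_{j=0}^m\bar\lambda_j\varphi_j,\qquad H=\sum_{j=0}^m\bar\lambda_jH_j,\qquad\omega=1+|\bar\varphi| .
$$

Thus $\bar\varphi$ is the adjoint state on $X$, and $H$ is the Hamiltonian. The objects of Sections 2 and 3 are

$$
g_j=H_{j,u},\qquad E(x,v)=H(x,\bar y,v)-H(x,\bar y,\bar u),
$$

$$
q(h)=\int\big(2H_{yu}h\eta_h+H_{yy}\eta_h^2\big)+\sum_{j=0}^m\bar\lambda_j\Phi_j''(\bar y)\eta_h^2,\qquad\eta_h=-S(b_uh).
$$

For bounded $h$, $\mathcal Q(h)$ is the usual second derivative of the Lagrangian. Its meaning for $h\in L^2(X_*)$ is justified in Section 5.

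We call $\bar u$ *stationary* if it is feasible and $H_u\,(v-\bar u)\ge0$ a.e. for all $v\in U(x)$. By [7, Theorem 2.1], every local solution satisfying (2.1) is stationary for suitable multipliers.

### 4.2. Conditions without a gap

**(B1)** There is $M$ such that, for a.e. $x$ with $|\bar\varphi(x)|>M$ and all $v\in U(x)$,

$$
|b_y(x,\bar y,v)-b_y(x,\bar y,\bar u)|\le M\,|b(x,\bar y,v)-b(x,\bar y,\bar u)| .
$$

**(B2)** An index $j$ satisfies (B2) if at least one of the following holds:

(a) $\kappa<2$;

(b) $N\le4$, $\psi_j$ is affine in $y$, and $|\varphi_j|\le C\omega+g$ for some nonnegative $g\in L^2(X)$;

(c) $K^*|\mu_j|\le C\omega$.

**THEOREM 4.1.** *Let $\bar u$ be stationary for* (ELL) *or* (PAR). *Assume* (2.1), (B1), *and* (B2) *for all $j\in I_0\cup\{0\}$. The following are equivalent:*

(i) *for some $\delta,\varepsilon>0$, $J(u)\ge J(\bar u)+\delta\|u-\bar u\|^2$ for all feasible $u$ with $\|y_u-\bar y\|_\infty<\varepsilon$;*

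(ii) *the growth condition* (2.5);

(iii) (W), *and $\mathcal Q(h)\ge\delta\|h\|^2$ on $C^0_{\bar u}$ for some $\delta>0$;*

(iv) (W), *and $\mathcal Q(h)>0$ on $C_{\bar u}\setminus\{0\}$.*

*Quadratic growth in an $L^\infty$ neighbourhood of $\bar u$ is equivalent to* (iii), *and to* (iv), *with* (W) *required only for $|v-\bar u(x)|\le\varepsilon$, for some $\varepsilon>0$.*

Assumption (B2) can be checked as follows.

**COROLLARY 4.2.** *Let $\bar u$ be stationary and satisfy* (2.1) *and* (B1). *Suppose that the sets $Z_j=X\cap\operatorname{supp}\mu_j$, $j\in I_0\cup\{0\}$, are pairwise disjoint, and that $\bar\lambda_j\ne0$ whenever $Z_j\neq\emptyset$. The conclusions of Theorem 4.1 hold if each of these indices satisfies one of the following:*

1. *$N\le4$ and $\psi_j$ is affine in $y$;*
2. *every point of $Z_j$ has a neighbourhood on which $\psi_{j,y}\mu_j\ge c|\mu_j|$ or $\psi_{j,y}\mu_j\le-c|\mu_j|$, with $c>0$.*

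The second alternative covers point constraints in every dimension.

### 4.3. The critical dimension

**THEOREM 4.3.** *Let $N\ge5$. For each of* (ELL) *and* (PAR) *there is a finite signed measure $\mu_0$ with the following properties. Consider the problem*

$$
\text{minimize }\int\big(u+\tfrac12u^2\big)+\int_Zy_u\,d\mu_0,\qquad0\le u\le1,\qquad b=y+b_1(y)-u,
$$

*where $b_1(y)$ is $0$, $\exp(y)-1-y$ or $|y|^{5/4}y$.*

1. *In all three cases $\bar u=0$ is stationary,* (B1) *and* (W) *hold, and $d\ge1$. In particular $\mathcal T=\{0\}$.*
2. *For $b_1=0$, $\bar u$ is a global solution with quadratic growth. In the other two cases it is not even a local solution in $L^\infty(X)$.*
3. *The first and third problems have the same $E$, $J'(0)$ and $J''(0)$, with $J''(0)h^2=\|h\|^2$.*

These problems satisfy every requirement of (B2)(b) except $N\le4$. Enlarging the cone as in [7] does not help, since $d\ge1$ gives $C^\tau_{\bar u}=\{0\}$ for $\tau<1$.

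### 4.4. Point constraints with zero multiplier

Let $\kappa\ge2$, $\Lambda>0$, and let $u_a,u_b$ be constant. Suppose that $b+u$, $f_0-\frac\Lambda2u^2$ and $f_1,\dots,f_m$ do not depend on $u$. Then (B1) holds, and so does (W) at every stationary point.

Let $I_0$ be the disjoint union of $I_r$ and $I_s$, where the indices in $I_r\cup\{0\}$ satisfy (B2). For $j\in I_s$ assume

$$
G_j(u)=y_u(x_j)-c_j,\qquad\bar\lambda_j=0,\qquad-\bar\varphi(x_j)/\Lambda\notin\{u_a,u_b\}.
$$

Here the $x_j$ are distinct points of $\Gamma$, respectively $Q$, outside the supports of the $\mu_l$ with $l\in I_r\cup\{0\}$. We shall see that $\bar\varphi$, $\bar u$ and $d$ are continuous near them.

If $\kappa>2$, put $a_j=0$. If $\kappa=2$, assume that $\ell_j=\lim_{s\to\infty}s^2|\{k(x_j,\cdot)>s\}|$ exists. It is positive and finite by (4.2). For $d(x_j)\neq0$ put

$$
a_j=\frac{\Lambda}{2\ell_j\log\big(1+\Lambda(u_b-u_a)/|d(x_j)|\big)} .\tag{4.4}
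$$

For (ELL) with $N=3$ and smooth $\Gamma$, the singularity $k\sim1/(2\pi\varrho)$ gives $\ell_j=1/(4\pi)$. For (PAR) with $N=2$, the Gaussian gives $\ell_j=1/(16\pi)$.

Set $\Xi_j=0$ if $d(x_j)=0$. Otherwise define, for $h\in\mathcal T$,

$$
\Xi_j(h)=\inf\Big\{a_j\xi^2:\ \xi\,d(x_j)\ge0,\ \ \xi+\int g_jh=0\ \text{ if } j\le m_1,\ \ \xi+\int g_jh\le0\ \text{ if } j>m_1\Big\}.\tag{4.5}
$$

The integrals exist because $h$ vanishes near $x_j$.

**THEOREM 4.4.** *In this setting, let $\bar u$ be stationary and satisfy* (2.1). *Then each of* (i) *and* (ii) *in Theorem 4.1 is equivalent to*

$$
\mathcal Q(h)+\sum_{j\in I_s}\Xi_j(h)>0
$$

*for all $h\in\mathcal T\setminus\{0\}$ that satisfy the linearized constraints of $C_{\bar u}$ with indices in $I_r$.*

Thus a point constraint with zero multiplier disappears from the second order condition if the control is inactive at the point. If the control is strongly active there, the linearized constraint can be shifted in one direction. The shift is free for $\kappa>2$ and has the price (4.4) for $\kappa=2$.

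## 5. Verification of the assumptions

We assume (B1). Let $I^*\subset I_0\cup\{0\}$ be a set of indices satisfying (B2) that contains every $j$ with $\bar\lambda_j\ne0$. We prove (A1), (A2), and (A3) for the constraints in $I^*$.

**(i) Potential estimates.** These do not use (B1) or (B2). Summation over dyadic annuli and (4.3) give

$$
\int_D\varrho(z,x)^{a-n}dx\le C|D|^{a/n}\quad(0<a<n),\qquad\|Kf\|_\infty\le C\|f\|_{L^s}\quad(s>\kappa).\tag{5.1}
$$

Moreover $K^*(dx)$ and $K^*\sigma$ are bounded.

**LEMMA 5.1.** *Let $0<a<s<n$ and $z\in Z$. Suppose $|D\cap B_r(z)|\le\theta r^n$ for all $r>0$, where $\theta$ is at most the constant in* (4.3). *Then*

$$
\int_D\varrho(x,x')^{a-n}\varrho(z,x')^{-s}dx'\le C\theta^{a/n}\varrho(z,x)^{a-s}.\tag{5.2}
$$

*If $P$ has the kernel $\varrho^{-2n/3}$ and $f$ vanishes outside $D$, then*

$$
\int\varrho(z,x)^{-2n/3}(Pf)^2dx\le C\theta^{1/3}\|f\|^2.\tag{5.3}
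$$

For $D=X$, (5.3) is a Hardy inequality of Stein–Weiss type [13].

*Proof.* Put $R=\varrho(z,x)$. By (5.1), the region $\varrho(x,x')<R/2$ contributes at most $CR^{-s}(\theta R^n)^{a/n}$ to (5.2). Elsewhere $3\varrho(x,x')\ge\max\{R,\varrho(z,x')\}$, so the remaining contribution is at most

$$
C\theta\sum_{r\in2^{\mathbb Z}R}\max\{R,r\}^{a-n}r^{n-s}\le C\theta R^{a-s}.
$$

This proves (5.2). Taking $a=n/3$ and $s=n/2$, the Cauchy–Schwarz inequality gives

$$
(Pf)(x)^2\le C\theta^{1/3}\varrho(z,x)^{-n/6}\int\varrho(x,x')^{-2n/3}\varrho(z,x')^{n/2}f(x')^2dx'.
$$

Multiply by $\varrho(z,x)^{-2n/3}$ and integrate in $x$, using (5.2) with $D=X$ and $s=5n/6$. This yields (5.3). □

For $\kappa\ge2$ we also have

$$
\int k(z,x')k(x',x)\,dx'\le C\varrho(z,x)^{1/2}k(z,x).\tag{5.4}
$$

For (ELL), (4.2) makes $k$ comparable to $\varrho^{1-n}$, and (5.2) applies with $a=1/2$ and $s=n-1$. For (PAR), the semigroup property shows that the left side is $k(z,x)$ times the time difference.

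It follows that

$$
S_\beta f\ge\exp(-C\|\beta\|_\infty)\,Kf\qquad(f\ge0,\ \kappa\ge2).\tag{5.5}
$$

We recall the argument; compare [9]. For constant $\lambda\ge0$ let $F(\lambda)=S_\lambda f(z)$. The resolvent identity gives $(-1)^lF^{(l)}=l!\,S_\lambda^{l+1}f(z)\ge0$. Hence $F$ is completely monotone, and therefore log-convex. By (5.4), $F'(0)\ge-CF(0)$. Together with (4.1), this gives (5.5).

Finally, the identity $Sf=Kf-S(b_yKf)$ shows that

$$
\bar\varphi=K^*\nu,\qquad\nu=\sum_j\bar\lambda_j\nu_j-b_y\bar\varphi\,dx,\tag{5.6}
$$

where $\nu$ is a finite signed measure.

**(ii) Weighted compactness.** Let $L^2_\omega=L^2(X,\omega\,dx)$ and

$$
\mathfrak m=\omega\,dx+\sigma+\sum_{j\in I^*,\ \psi_j\text{ not affine}}|\mu_j| .
$$

**PROPOSITION 5.2.** *The operators $K$ and $S$ extend to compact operators from $L^2_\omega$ to $L^2(Z,\mathfrak m)$.*

*Proof.* It suffices to treat $K$, because $|Sf|\le K|f|$ and $Sf=K(f-b_ySf)$. Let $K_r$ have the kernel $k\chi_{\{\varrho<r\}}$. The kernel of $K-K_r$ is bounded, so this operator is compact. We show that the norm of $K_r$ tends to zero as $r\to0$.

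*Step 1: $\kappa<2$.* Here $|K_rf|\le Cr^{\alpha-n/2}\|f\|$ everywhere, which is enough. From now on let $\kappa\ge2$.

*Step 2: measures with dominated potential.* The Cauchy–Schwarz inequality gives $(K_rf)^2\le Cr^\alpha K(f^2)$. Hence, for any finite measure $\nu'\ge0$,

$$
\int_Z(K_rf)^2d\nu'\le Cr^\alpha\int f^2K^*\nu'.\tag{5.7}
$$

This settles the measures $dx$ and $\sigma$. It also settles the $|\mu_j|$ occurring in $\mathfrak m$, since these satisfy (B2)(c).

If $\kappa>3$, all indices in $I^*$ satisfy (B2)(c). Since $\omega\le C(1+\sum_{I^*}K^*|\mu_j|)$, (5.4) yields

$$
K^*(\omega\,dx)\le C\Big(1+\sum_{I^*}K^*|\mu_j|\Big)\le C\omega .
$$

So (5.7) completes the proof for $\kappa>3$.

*Step 3: $\kappa<3$.* By (5.6),

$$
\int|\bar\varphi|(K_rf)^2\le\int_Z\Big(\int k(z,x)(K_rf)^2dx\Big)d|\nu|(z).\tag{5.8}
$$

For $\kappa\le3$ we have $k\le C\varrho^{-2n/3}$ and $|K_rf|\le Cr^{\alpha-n/3}P|f|$. By (5.3), the inner integral is at most $Cr^{2(\alpha-n/3)}\|f\|^2$. This is enough if $\kappa<3$.

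*Step 4: $\kappa=3$.* We use a concentration argument in the manner of [11]. Let $r_i\to0$, $f_i\ge0$ and $\int\omega f_i^2\le1$. The functions

$$
F_i(z)=\int k(z,x)(K_{r_i}f_i)^2dx
$$

are uniformly bounded by Step 3. By (5.8), it suffices to prove that $F_i\to0$ $|\nu|$-a.e. along a subsequence.

We may assume that $f_i^2dx$ converges weakly to a measure $\tau$. Fix $z$ and $s>0$. The function $K_{r_i}(f_i\chi_{X\setminus B_s(z)})$ vanishes on $B_{s/2}(z)$ for large $i$, and it tends to zero in $L^2(X)$ by (5.7). Its contribution to $F_i(z)$ therefore tends to zero. Applying (5.3) to the rest and letting $s\to0$, we get

$$
\limsup_iF_i(z)\le C\tau(\{z\}).
$$

Since $\tau$ has countably many atoms, it remains to consider the points $z$ that are atoms of $\nu$.

Write $\nu=a\delta_z+\nu'$, with $a\ne0$ and $\nu'(\{z\})=0$. The quantity $r^{-\alpha}\int_{B_r(z)}k(z',x)\,dx$ is bounded, and it tends to zero as $r\to0$ for each $z'\neq z$. Hence

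$$
\int_{B_r(z)}|K^*\nu'|=o(r^\alpha).\tag{5.9}
$$

By (4.2), for every $\theta>0$ there is $c_\theta>0$ such that

$$
|\{x\in B_r(z):0<k(z,x)<c_\theta r^{\alpha-n}\}|\le\theta r^n .\tag{5.10}
$$

For (ELL) this set can be made empty. For (PAR) one discards the points whose time difference from $z$ is less than a small multiple of $r^2$.

Let $D_M=\{\omega\le M,\ k(z,\cdot)>0\}$. At points of $D_M\cap B_r(z)$ outside the set in (5.10),

$$
|K^*\nu'|\ge|a|c_\theta r^{\alpha-n}-M .
$$

By (5.9) and Chebyshev's inequality, and since $\theta$ is arbitrary, $|D_M\cap B_r(z)|=o(r^n)$. So $D_M\cap B_s(z)$ satisfies the hypothesis of Lemma 5.1 with a constant $\theta_M(s)$ that tends to zero with $s$.

Split $f_i\chi_{B_s(z)}$ into three parts.

- The part where $k(z,\cdot)=0$ contributes nothing to $F_i(z)$, by (5.4).
- The part on $D_M$ contributes at most $C\theta_M(s)^{1/3}$, by (5.3).
- The remaining part lies in $\{\omega>M\}$, so its squared $L^2$ norm is at most $1/M$. It contributes at most $C/M$.

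Thus $\limsup_iF_i(z)\le C(\theta_M(s)^{1/3}+1/M)$. Let $s\to0$ and then $M\to\infty$. □

**(iii) Assumption (A1).** Subtracting two state equations gives

$$
y_{u'}-y_u=-S_\beta\big[b(y_u,u')-b(y_u,u)\big],\qquad\beta=\int_0^1b_y\big(y_u+s(y_{u'}-y_u),u'\big)ds .\tag{5.11}
$$

Hence $|y_{u'}-y_u|\le CK|u'-u|$. By (5.1), $u\mapsto y_u$ is continuous from $\mathcal U$, with the $L^2$ norm, to $C(Z)$. The first estimate in (A1) and the bounds in (2.2) hold with $\omega_1=C(1+\sum_{j=0}^mK^*|\mu_j|)$.

By the mean value theorem,

$$
y_{u'}-y_u=-S\big[b_u(u'-u)+\epsilon\|u'-u\|_\infty\big],
$$

where the function $\epsilon$ is bounded and tends to zero in measure as $u,u'\to\bar u$. By (5.1), $S\epsilon\to0$ uniformly. The mean value theorem applied to $\Phi_j$ and $f_j$ now gives the expansion in (A1), with $g_j=f_{j,u}-\varphi_jb_u$.

**(iv) Assumption (A2).** Let $u=\bar u+h\in\mathcal U$, $\eta=y_u-\bar y$ and $w=b(\bar y,u)-b(\bar y,\bar u)$. Integrating the identity

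$$
\eta=-S\big[b(y_u,u)-b(\bar y,\bar u)-b_y\eta\big]
$$

against $\nu_j$ and using Taylor's formula, we obtain

$$
G_j(u)-G_j(\bar u)=\int E_j(u)+R_j(u),\qquad E_j(u)=H_j(\bar y,u)-H_j(\bar y,\bar u),\tag{5.12}
$$

where

$$
\begin{aligned}R_j(u)={}&\int\big[H_{j,y}(\bar y,u)-H_{j,y}(\bar y,\bar u)\big]\eta\\&+\int_0^1(1-s)\Big\{\int H_{j,yy}(\bar y+s\eta,u)\eta^2+\Phi_j''(\bar y+s\eta)\eta^2\Big\}ds .\end{aligned}
$$

The definition of $E$ gives $|E(u)+\bar\varphi w|\le C|h|$. Since also $|w|\le C\min\{1,|h|\}$, we have

$$
\omega|w|\le|E(u)|+C|h|,\qquad\omega w^2\le C\big(|E(u)|+h^2\big).\tag{5.13}
$$

Assumption (B1) gives

$$
\omega\,|b_y(\bar y,u)-b_y(\bar y,\bar u)|\le C\big(|h|+\omega|w|\big).\tag{5.14}
$$

On $X_*$ the equation $H_u=0$ shows that $\omega b_u$ is bounded. Dividing (5.14) by $|h|$ and letting $h\to0$ pointwise, we see that $\omega b_{yu}$, and hence $H_{yu}$, is bounded there too. By Proposition 5.2, $q$ is therefore a continuous quadratic form on $L^2(X_*)$.

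Now take a variation $(u_i,t_i)$ in a direction $h$, with corresponding $\eta_i$, $w_i$ and $\beta_i$. Then $\eta_i\to0$ uniformly. By (5.13), $w_i/t_i$ is bounded in $L^2_\omega$. Its weak limit is $b_uh$, because $\|w_i-b_uh_i\|_{L^1}=O(t_i^2)$. We have

$$
\eta_i=-S\big[w_i+(\beta_i-b_y)\eta_i\big],\qquad|\eta_i|\le K|w_i| .
$$

The sequence $K|w_i|/t_i$ is relatively compact in $L^2_\omega$, while $\beta_i-b_y$ is bounded and tends to zero in measure. Hence $(\beta_i-b_y)\eta_i/t_i\to0$ in $L^2_\omega$. Compactness of $S$ then gives

$$
\eta_i/t_i\to\eta_h\quad\text{in }L^2(Z,\mathfrak m).\tag{5.15}
$$

By (5.13) and (5.14), the functions

$$
\frac{H_y(\bar y,u_i)-H_y(\bar y,\bar u)}{\omega\,t_i}
$$

are bounded in $L^2_\omega$. They differ from $H_{yu}h_i/(\omega t_i)$ by a sequence tending to zero in $L^1(X)$. So they converge weakly in $L^2_\omega$ to $H_{yu}h/\omega$.

Next, $[H_{yy}(\bar y+s\eta_i,u_i)-H_{yy}]/\omega$ is bounded and tends to zero in measure. The second derivatives of $\gamma_j$ and $\psi_j$ converge uniformly. With (5.15), these facts show that

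$$
t_i^{-2}\sum_{j=0}^m\bar\lambda_jR_j(u_i)\to\tfrac12q(h).
$$

This is (A2).

**(v) Assumption (A3).** Let $j\in I^*\cap I_0$. In each case of (B2), $|\varphi_j|\le C\omega+g$ with $0\le g\in L^2(X)$. In case (a) this holds because $\sup_z\|k(z,\cdot)\|<\infty$. Thus $|g_j|\le C(1+g)$ on $X_*$.

By (5.13)–(5.15),

$$
|R_j(u_i)|\le Ct_i^2+C\|\eta_i\|_\infty\int g\,(|h_i|+|\eta_i|)=o(t_i).
$$

Let $A_M=\{\omega+g>M\}$. By (5.13), $|E_j(u_i)|\le C|E(u_i)|+C(1+g)|h_i|$, so

$$
t_i^{-1}\int_{A_M}|E_j(u_i)|\le Ct_i+C\|1+g\|_{L^2(A_M)} .
$$

Outside $A_M$ we have $|E_j(u_i)-g_jh_i|\le C_Mh_i^2$. Letting $i\to\infty$ and then $M\to\infty$ in (5.12) gives $G_j(u_i)/t_i\to\int g_jh$.

**(vi) Conclusion.**

*Proof of Theorem 4.1.* Corollary 3.3 gives the equivalence of (ii), (iii) and (iv). Continuity of $u\mapsto y_u$ gives (i)⇒(ii).

Conversely, (ii) implies (W). Since $\omega$ is integrable, (5.12) shows that every feasible $u$ satisfies

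$$
J(u)-J(\bar u)\ge L(u)-L(\bar u)\ge\delta_0\|u-\bar u\|^2-C\|y_u-\bar y\|_\infty .\tag{5.16}
$$

This yields quadratic growth if $\|u-\bar u\|\ge\varepsilon$ and $\|y_u-\bar y\|_\infty\le\delta_0\varepsilon^2/(2C)$. Controls with $\|u-\bar u\|<\varepsilon$ are covered by (ii). Hence (i) holds.

For the last assertion, replace the bounds by $\max\{u_a,\bar u-\varepsilon\}$ and $\min\{u_b,\bar u+\varepsilon\}$. The assumptions and the cones are preserved. □

*Proof of Corollary 4.2.* We verify (B2), and may assume $\kappa\ge2$. The functions $\varphi_j$ and $K^*|\mu_j|$ are bounded outside any neighbourhood of $Z_j$. Near $Z_j$, the function $\bar\varphi-\bar\lambda_j\varphi_j$ is bounded. Hence $|\varphi_j|\le C\omega$, which gives (B2)(b) in the first case.

In the second case let $V$ be the given neighbourhood of $z\in Z_j$. By (5.5), near $z$ we have

$$
|\varphi_j|\ge cK^*(\chi_V|\mu_j|)-C\ge cK^*|\mu_j|-C' .
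$$

A finite covering of $Z_j$ gives (B2)(c). □

## 6. Sharpness and zero multipliers

*Proof of Theorem 4.3.* Fix $z_0\in\Gamma$, respectively $z_0\in Q$, and let $r_l=4^{-l}r_0$ with $r_0$ small. Choose balls $B_l,B_l'\subset X$ of radius $r_l$, with centres in $X$ at distances $10r_l$ and $20r_l$ from $z_0$. For (PAR), take both centres at the spatial position of $z_0$ and at earlier times. All these balls are disjoint and have measure comparable to $r_l^n$. By (4.2), $k\ge cr_l^{\alpha-n}$ on $B_l\times B_l'$.

Let $\phi_l$ be rescaled copies of a smooth cutoff with values in $[0,1]$. On $X$, we require that $\phi_l$ vanish outside $B_l$ and equal $1$ on the concentric ball of radius $r_l/4$. Define measures

$$
\pi_l=(-\Delta\phi_l+\phi_l)\,\sigma+(\partial_\nu\phi_l+\phi_l)\,dx\quad\text{for (ELL)},
$$

$$
\pi_l=(-\partial_t\phi_l-\Delta\phi_l+\phi_l)\,dx\quad\text{for (PAR)}.
$$

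Integration by parts gives $S_1^*\pi_l=\phi_l$, and scaling gives $|\pi_l|(Z)\le Cr_l^{n-\alpha}$. Since $N\ge5$, we have $n\ge7\alpha/2$. Therefore

$$
\mu_0=\sum_lr_l^{-7\alpha/3}\pi_l
$$

is a finite measure.

At $\bar u=0$ we have $\bar y=0$, $S=S_1$ and $\bar\varphi=\sum_lr_l^{-7\alpha/3}\phi_l\ge0$. Since $y_u=S_1(u-b_1(y_u))$,

$$
J(u)=\int\Big((1+\bar\varphi)u+\tfrac12u^2-\bar\varphi\,b_1(y_u)\Big),\qquad E(x,v)=(1+\bar\varphi)v+\tfrac12v^2 .
$$

This proves assertions 1 and 3, and assertion 2 for $b_1=0$.

In the other two cases, $b_1(y)\ge cy^{9/4}$ on bounded subsets of $[0,\infty)$. Let $u=\varepsilon\chi_{B_l'}$ with $0<\varepsilon\le1$, so that $\bar\varphi u=0$. By (5.11) and (5.5), $y_u\ge cKu\ge0$. In particular $y_u\ge c\varepsilon r_l^\alpha$ on $B_l$. Hence

$$
J(u)\le r_l^n\big(C-c\,\varepsilon^{9/4}r_l^{-\alpha/12}\big)<0=J(0)
$$

for large $l$. Since $\varepsilon$ is arbitrary, $0$ is not a local solution. □

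**REMARK 6.1.** For $\kappa>2$, assumption (B1) cannot be omitted, even for one Dirac measure. Take $z_0$ as above, a small ball $B$ around it, and $k_0=k(z_0,\cdot)$. Let $b=uy$ and $U=[0,1]$ on $B$, and let $b=-u$ and $U=[-1,1]$ elsewhere. Consider

$$
J(u)=y_u(z_0)+\int_Bu-\int_{X\setminus B}k_0u+\tfrac12\|u\|^2=\tfrac12\|u\|^2+\int_Bu\,(1-k_0y_u).
$$

At $\bar u=0$, (W) and (B2)(c) hold, and $\mathcal Q(h)=\|h\|^2$ on $C_{\bar u}$. Take $u=t\chi_{X\setminus B}+\varepsilon\chi_{B_r(z_0)}$ with $r^n=t^2$. By (5.5), $y_u\ge ct$ near $z_0$. Hence $J(u)\le Ct^2-c\varepsilon t^{1+2/\kappa}<0$ for small $t$.

*Proof of Theorem 4.4.* Section 5 applies with $I^*=I_r\cup\{0\}$. In particular, $\mathcal E(h)=+\infty$ unless $h\in\mathcal T$ satisfies the linearized constraints in $I_r$. By Theorems 2.1 and 3.1 and (5.16), it suffices to show for such $h$ that

$$
\mathcal E(h)=\Lambda\|h\|^2+\sum_{j\in I_s}\Xi_j(h).\tag{6.1}
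$$

*(i) Preliminaries.* Let $j\in I_s$. Near $x_j$, the measure in (5.6) satisfies $|\nu|\le C(dx+\sigma)$. Since $k$ is continuous off the diagonal and satisfies (4.3), $\bar\varphi$ is continuous near $x_j$. So are $\bar u=\operatorname{Proj}_{[u_a,u_b]}(-\bar\varphi/\Lambda)$ and $d=\Lambda\bar u+\bar\varphi$. If $d(x_j)=0$, our assumption gives $u_a<\bar u(x_j)<u_b$. Note also that $E(\bar u+v)=dv+\frac\Lambda2v^2$.

Put $k_j=k(x_j,\cdot)$. For any variation, (5.11) gives $G_j(u_i)=\int\varphi_{j,i}h_i$ with $\varphi_{j,i}=S^*_{\beta_i}\delta_{x_j}$. The resolvent identity, (5.1) and (5.4) yield

$$
\varphi_{j,i}\to g_j\ \text{ in }L^1(X),\qquad0\le\varphi_{j,i}\le k_j,\qquad k_j-\varphi_{j,i}\le C\varrho(x_j,\cdot)^{1/2}k_j .\tag{6.2}
$$

Away from $x_j$, the convergence therefore holds in $L^2$.

Suppose $\kappa=2$. For $d',D>0$ put

$$
\Psi(s)=\max_{0\le v\le D}\Big(sv-d'v-\frac\Lambda2v^2\Big),\qquad a'=\frac\Lambda{2\ell_j\log(1+\Lambda D/d')} .
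$$

The maximizer is $\Psi'(s)=\min\{D,(s-d')_+/\Lambda\}$, and

$$
\int_0^\infty\Psi'(s)s^{-2}ds=\int_0^\infty\Psi''(s)s^{-1}ds=\frac1{2\ell_ja'} .
$$

By (4.3), $s^2|\{k_j>s\}|$ is bounded. The layer cake formula and dominated convergence therefore give, for $\theta>0$ and $t\downarrow0$,

$$
t^{-2}\int\Psi(\theta tk_j)\to\frac{\theta^2}{2a'},\qquad t^{-1}\int k_j\Psi'(\theta tk_j)\to\frac\theta{a'} .\tag{6.3}
$$

*(ii) The lower bound.* Take an almost feasible variation in the direction $h$, and pass to a subsequence realizing the lower limit in (2.4). For each $j\in I_s$ with $d(x_j)\ne0$, choose $0<d'<|d(x_j)|$ and a ball $B$ around $x_j$ on which $d$ has constant sign and $|d|\ge d'$. We take these balls disjoint. On $B$ we have $h=0$ and $h_i\,d(x_j)\ge0$. By (6.2),

$$
G_j(u_i)/t_i=\int g_jh+\xi_i+o(1),\qquad\xi_i=t_i^{-1}\int_B\varphi_{j,i}h_i,\qquad\xi_i\,d(x_j)\ge0 .
$$

Almost feasibility shows that the set in (4.5) is nonempty. If $\kappa>2$, this means $\Xi_j(h)=0$.

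If $\kappa=2$, take $D=u_b-u_a$. The definition of $\Psi$ gives

$$
\theta t_i^2|\xi_i|\le\int_BE(u_i)+\int\Psi(\theta t_ik_j).
$$

So $\xi_i$ is bounded, and a subsequence converges to some $\xi$ admissible in (4.5). Using (6.3) and optimizing in $\theta$, we get

$$
\liminf_i2t_i^{-2}\int_BE(u_i)\ge a'\xi^2 .
$$

The complement of the balls contributes at least $\Lambda\|h\|^2$. Letting $d'\uparrow|d(x_j)|$ proves that the left side of (6.1) is at least the right side.

*(iii) Concentrated corrections.* Let $\xi\ne0$ satisfy $\xi\,d(x_j)\ge0$. We construct admissible increments $p_t$, of the sign of $\xi$ and with supports shrinking to $x_j$, such that $t^{-1}\int k_jp_t\to\xi$. Their *cost* is $\limsup_{t\to0}2t^{-2}\int E(\bar u+p_t)$.

If $\kappa>2$, we use $\int_{B_r(x_j)}k_j\ge cr^\alpha$. Take for $p_t$ a suitable constant on a ball of radius $Ct^{1/\alpha}$. This is admissible if $C$ is large. Since $\int E(\bar u+p_t)=O(t^\kappa)$, the cost is zero.

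If $\kappa=2$, take $p_t=\operatorname{sign}(\xi)\,\Psi'(a'|\xi|tk_j)$. Its support has measure $O(t^2)$. By (6.3) it produces the required limit $\xi$, and

$$
2t^{-2}\int\Big(d'|p_t|+\frac\Lambda2p_t^2\Big)\to a'\xi^2 .
$$

If $d(x_j)\neq0$, choose $d'=|d(x_j)|$ and $D=u_b-u_a$. By continuity of $d$, the cost is $a_j\xi^2$. If $d(x_j)=0$, fix $D$ so small that both signs are admissible. The cost is then at most $a'\xi^2$, which is arbitrarily small for small $d'$.

For $\xi=0$ we take $p_t=0$.

*(iv) The upper bound.* Suppose that the right side of (6.1) is finite. Let $h^l=h$ where $\bar u+h/l\in[u_a,u_b]$ and $\varrho(\cdot,x_j)>1/l$ for all $j\in I_s$, and let $h^l=0$ elsewhere. Then $h^l\to h$ in $L^2(X)$.

If $d(x_j)\ne0$, let $\xi_j$ be a minimizer in (4.5). If $d(x_j)=0$, let $\xi_j=-\int g_jh^l$. Choose corrections $p_{j,t}$ for these values as in (iii), with total cost at most $\sum_j\Xi_j(h)+1/l$. For small $t$, the control

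$$
u_{l,t}=\bar u+th^l+\sum_{j\in I_s}p_{j,t}
$$

belongs to $\mathcal U$, and its increments have disjoint supports.

As $t\to0$, (6.2) gives $G_j(u_{l,t})/t\to\int g_jh^l+\xi_j$ for $j\in I_s$. Part (v) of Section 5 gives $G_j(u_{l,t})/t\to\int g_jh^l$ for $j\in I_r$. Moreover,

$$
\limsup_{t\to0}2t^{-2}\int E(u_{l,t})\le\Lambda\|h\|^2+\sum_j\Xi_j(h)+1/l .
$$

Choose $t_l\to0$ sufficiently fast. By (W), the functions $p_{j,t_l}/t_l$ are bounded in $L^2(X)$. Their supports shrink, so they converge weakly to zero. Hence $(u_{l,t_l},t_l)$ is an almost feasible variation in the direction $h$, and (6.1) follows. □
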